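# The boundary of the chain control set of fibrewise contracting discrete-time linear systems on $\mathbb R^+\ltimes\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time linear systems on $\mathbb R^+\ltimes\mathbb R^n$ that preserve the first coordinate and whose automorphism acts on $\mathbb R^n$ by a matrix with spectral radius less than one. For $n=1$ their chain control set, in the Euclidean metric, is known to be bounded by straight lines. We prove that in general its boundary has Hausdorff dimension at most $n+1-\alpha$, where $\alpha=\log\rho_+/\log\rho_-$ and $\rho_+,\rho_-$ are the largest and smallest moduli of the eigenvalues. For every $n\ge2$, systems with polynomial input maps approach this bound for each $\alpha\in(0,1]$ and attain it for a dense set of $\alpha$. For $n=2$ and one input entering polynomially with degree at most $q$, the supremum of the dimension is exactly $3-1/\lceil q/2\rceil$.

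## 1. Introduction

Chain control sets are the maximal regions in which a control system can be steered between any two states when arbitrarily small jumps are permitted (see Colonius; Kliemann [4]). For linear systems, much is known about their existence, uniqueness and compactness. In continuous time, Colonius; Santana; Viscovini [5] describe them on Euclidean spaces, and Da Silva [6] treats Lie groups with compact central subgroup. In discrete time, the control sets on Euclidean spaces are studied in Colonius; Cossich; Santana [3].

Our starting point is the work of Cavalheiro; Cossich; Santana [2] on the affine group $\mathbb R^+\ltimes\mathbb R$. They consider discrete-time linear systems that preserve the first coordinate. When the second coordinate is contracted, each vertical line contains one control set, which is a segment. The union of these segments is the unique chain control set, a region between two straight lines. This holds however nonlinear the dependence on the control is.

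Here we ask how much of this regularity remains on $\mathbb R^+\ltimes\mathbb R^n$. The chain control set $E$ is still unique and is still a union of control sets. Each of these is a copy of the infinite sum $K=\Gamma+A\Gamma+A^2\Gamma+\cdots$, where $A$ is the contracting matrix and $\Gamma$ is the image of the control range under a smooth input map $g$.

Two kinds of such sums are well studied. If $\Gamma$ is convex then so is $K$, and for balls Lamb; Rasmussen; Tey [10] obtain a $C^1$ boundary. If $\Gamma$ is finite then $K$ is a self-affine set, whose boundary may be fractal even when $A$ is a similarity (see Veerman [15]). In our setting $\Gamma$ is connected but need not be convex. Sums of continua were studied by Banakh; Jabłońska; Jabłoński [1] with regard to interior points. We know of no earlier estimate for the dimension of $\partial K$ in this case.

Let $\rho_+<1$ and $\rho_->0$ be the largest and smallest moduli of the eigenvalues of $A$. For every smooth $g$ we prove that
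$$\dim_H\partial E\le n+1-\alpha,\qquad \alpha=\frac{\log\rho_+}{\log\rho_-}.$$
Thus $\partial E$ has at most the dimension of a hypersurface when all eigenvalues have the same modulus, which is automatic in [2].

For $n\ge2$ we construct examples showing that this is the best bound in terms of $\alpha$. For a dense set of $\alpha$ equality holds with a polynomial $g$. For $n=2$ and one input we also find the best bound in terms of the degree $q$ of a polynomial $g$, namely $3-1/\lceil q/2\rceil$. In that case a boundary of dimension greater than two occurs for cubic input maps, and never for quadratic ones.

Section 2 fixes the definitions, and Section 3 describes the control sets and the chain control set. The spectral bound is proved in Section 4 and the bound in terms of the degree in Section 5. Section 6 contains the examples.

## 2. Preliminaries

Let $G_n=\mathbb R^+\times\mathbb R^n$ with the product $(x,y)\cdot(x',y')=(xx',y'+x'y)$. The group $G_1$ is the affine group of [2]. For $a\in\mathbb R^n$ and $A\in GL(n,\mathbb R)$, the map $f_0(x,y)=(x,(x-1)a+Ay)$ is an automorphism.

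Take a compact convex neighborhood $U$ of $0\in\mathbb R^m$ and a $C^\infty$ map $g:U\to\mathbb R^n$ with $g(0)=0$. We consider the system
$$\Sigma:\quad (x_{k+1},y_{k+1})=f_{u_k}(x_k,y_k),\qquad f_u(x,y)=\big(x,\,(x-1)a+Ay+x\,g(u)\big),\quad u\in U.$$
It is linear in the sense of [2], since $f_u(p)=f_u(1,0)\cdot f_0(p)$.

Throughout the paper we assume $\rho_+<1$ and write $\alpha(A)=\log\rho_+/\log\rho_-\in(0,1]$. For $n=1$ these are the systems with $h\equiv1$ and $|d|<1$ in the notation of [2].

The solution with initial state $p$ and control $u\in U^{\mathbb Z}$ is denoted by $\varphi(k,p,u)$. The set of states reachable from $p$ at times $k\ge1$ is $\mathcal R(p)$. As in the computations of [2], distances on $G_n$ are Euclidean.

**Definition 1.** A *control set* is a nonempty set $D$ that is maximal with the following properties: each $p\in D$ has a forward trajectory contained in $D$, and $D\subset\overline{\mathcal R(p)}$ for each $p\in D$.

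**Definition 2.** An *$(\varepsilon,k)$-chain* from $p$ to $p'$ consists of points $p_0=p,\dots,p_l=p'$ with $l\ge1$, controls $u^i$ and times $k_i\ge k$ such that $|\varphi(k_i,p_i,u^i)-p_{i+1}|<\varepsilon$ for $i<l$. A *chain control set* is a nonempty set $E$ that is maximal with the following properties: each $p\in E$ has a two-sided trajectory contained in $E$, and any $p,p'\in E$ are joined by $(\varepsilon,k)$-chains for all $\varepsilon>0$ and $k\ge1$.

These notions do not depend on the Euclidean norm chosen on $\mathbb R^n$. We can choose it so that $\|A\|<1$, and indeed so that $\|A\|$ is as close to $\rho_+$ as we wish. The open unit ball is denoted by $B$, and Lebesgue measure is normalized by $\operatorname{vol}B=1$.

We use the following standard facts on the Hausdorff dimension $\dim_H$ and the upper box dimension $\overline{\dim}_B$ (see Falconer [7]).

1. If $X\subset\mathbb R^n$ is bounded and $\operatorname{vol}(X+\delta B)=O(\delta^t)$ as $\delta\to0$, then $\dim_HX\le\overline{\dim}_BX\le n-t$.
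2. Hausdorff dimension is countably stable and invariant under diffeomorphisms. For a nondegenerate interval $I$ we have $\dim_H(I\times X)=1+\dim_HX$.
3. If a compact set $X$ carries a probability measure with finite $t$-energy, or one that gives mass $O(\delta^t)$ to all balls of radius $\delta$, then $\dim_HX\ge t$.

## 3. Control sets and the chain control set of $\Sigma$

Replacing $y$ by $y-(x-1)(I-A)^{-1}a$ is an affine change of coordinates that gives $f_u(x,y)=(x,Ay+xg(u))$. So we assume $a=0$. Put
$$\Gamma=g(U),\qquad K=\Big\{\sum_{j\ge0}A^j\gamma_j:\gamma_j\in\Gamma\Big\},\qquad \Omega=\operatorname{int}K.$$
The set $\Gamma$ is compact, connected and contains $0$. The set $K$ is compact, and
$$K=\Gamma+AK,\qquad \Gamma+A\Omega\subset\Omega. \tag{1}$$
The next proposition is the direct extension of the description in [2].

**Proposition 3.** *The control sets of $\Sigma$ are the sets $D_x=\{x\}\times xK$, $x>0$. Their union $E$ is the unique chain control set, and its boundary in $G_n$ satisfies*
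$$\dim_H\partial E=1+\dim_H\partial K. \tag{2}$$

*Proof:* By (1), the closed set $D_x$ is forward invariant and each of its points has a predecessor in it. At time $k$, the states reachable from $(x,y)$ are $(x,A^ky+x\sum_{j<k}A^j\gamma_j)$ with $\gamma_j\in\Gamma$. As $k\to\infty$ they approximate every point of $D_x$. Hence $\overline{\mathcal R(p)}=D_x$ for $p\in D_x$, and $D_x$ is a control set.

To join a point of $D_x$ to a point of $D_{x'}$ by a chain, apply the zero control until the state is close to $(x,0)$. Then make small jumps along the equilibria $(t,0)$ up to $(x',0)$. Finally, steer close to the target.

The function $W(x,y)=\operatorname{dist}(y,xK)$ vanishes exactly on $E$ and has a Lipschitz constant $L$. By (1), $W\circ f_u\le\|A\|W$. So on the points of an $(\varepsilon,k)$-chain from $p$ to itself, $\max W\le\|A\|\max W+L\varepsilon$. If such chains exist for all $\varepsilon$, then $p\in E$. Therefore $E$ is the only chain control set. Likewise, $p\in\overline{\mathcal R(p)}$ forces $W(p)=0$, so there are no other control sets.

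The diffeomorphism $(x,z)\mapsto(x,xz)$ maps $\mathbb R^+\times\partial K$ onto $\partial E$, which gives (2). $\blacksquare$

## 4. A spectral bound for the boundary

For bounded $X\subset\mathbb R^n$ write $w_k(X)=\operatorname{vol}(X+A^kB)$. The aim of this section is the estimate
$$w_k(\partial K)=O(\theta^k)\qquad\text{for every }\theta>\rho_+. \tag{3}$$
Its validity does not depend on the norm, because a change of norm is absorbed by a bounded shift of $k$.

We study limits of magnifications of $\partial K$, in the spirit of the blow-ups of Strichartz [14] and the microsets of Furstenberg [8]. Connectedness of $\Gamma$ attaches a ray to each point of such a limit. A point that lies close to the ray of another point, and far along it, can use that direction in both senses, which allows an induction on the number of such directions. The other points are few, because they have many disjoint translates.

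We begin with two reductions. If $K$ lies in a hyperplane, then $w_k(K)=O(\|A^k\|)$ and (3) holds. Otherwise, by the Cayley–Hamilton theorem, the sets $\Gamma,A\Gamma,\dots,A^{n-1}\Gamma$ span $\mathbb R^n$. Replacing $A$ by $A^n$ and $g$ by $(u_0,\dots,u_{n-1})\mapsto\sum_{j<n}A^jg(u_j)$ changes neither $K$ nor the content of (3). So, in proving (3), we assume that $\Gamma$ spans $\mathbb R^n$. Its convex hull then contains a ball of some radius $s_0>0$.

Under this assumption the directional derivatives of $g$ at interior points of $U$ span $\mathbb R^n$. Among them we can successively choose $\zeta_0,\dots,\zeta_{n-1}$ such that the vectors $A^j\zeta_j$ are independent. Then $\sum_{j<n}A^jg(u_j)$ is a submersion at some point, so $\Omega\neq\emptyset$.

Fix a Euclidean norm with $\|A\|<1$. It suffices to prove (3) for $\theta\in(\|A\|,1)$. Let $\operatorname{dep}(z)=\operatorname{dist}(z,\mathbb R^n\setminus\Omega)$.

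**Definition 4.** Let $V\subset\mathbb R^n$ be a linear subspace and $N\ge1$ an integer.

1. A set $S$ is *free* if for every $j\ge0$ there is $\kappa\in K$ with $(\kappa+A^jS)\cap\Omega=\emptyset$.
2. A set $X$ is *$V$-exposed* if $X-x+V$ is free for every $x\in X$.
3. A set $X$ is *$(V,N)$-exposed* if for every $x\in X$ and $0\le j\le N$ there is $\kappa\in K$ such that
$$\operatorname{dep}\big(\kappa+A^j(x'-x+v)\big)\le1/N\quad\text{for all }x'\in X\text{ and }v\in V\text{ with }|v|\le N.$$

The last two properties pass to subsets and translates. By (1), if $\kappa=\gamma+A\kappa'$ with $\gamma\in\Gamma$ and $\kappa'\in K$, then
$$(\kappa+AS)\cap\Omega=\emptyset\ \Longrightarrow\ (\kappa'+S)\cap\Omega=\emptyset. \tag{4}$$
In particular, $A^{-1}S$ is free whenever $S$ is free.

**Lemma 5.** *If $V\ne\mathbb R^n$ and $S+V$ is free, then there is a unit vector $v\perp V$ such that $S+V-\mathbb R_{\ge0}v$ is free.*

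*Proof:* The sets $K_j=\{\kappa\in K:(\kappa+A^j(S+V))\cap\Omega=\emptyset\}$ are compact and nonempty. By (1) and (4), $K_j\subset\Gamma+AK_{j-1}$. A diagonal argument gives $\kappa_j\in K_j$ and $\gamma_j\in\Gamma$ with $\kappa_j=\gamma_j+A\kappa_{j-1}$ for all $j\ge1$.

The open sets $O_j=A^{-j}(\Omega-\kappa_j)+V$ are disjoint from $S$. By (1),
$$O_{j-1}+A^{-j}(\Gamma-\gamma_j)\subset O_j. \tag{5}$$
In particular they increase. Let $O$ be their union and put $H=\{z\in V^\perp:O+z\subset O\}$. The set $H$ contains $0$ and is stable under addition. It is closed because $O$ is open.

Let $P$ be the orthogonal projection onto $V^\perp$, and fix $0<s<s_0$. The connected set $PA^{-j}(\Gamma-\gamma_j)$ contains $0$. Its diameter is at least $2s_0$, since $A^{-1}$ expands lengths. So it contains a vector $z_j$ of norm $s$.

Let $z_j\to z$ along a subsequence, and take $o\in O_i$. For large $j$ in the subsequence we have $o+z-z_j\in O_i\subset O_{j-1}$. Then (5) gives $o+z\in O_j$. Hence $z\in H$.

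Thus $H$ contains nonzero vectors $h_i\to0$, and we may assume $h_i/|h_i|\to v$. For $t\ge0$ we get $tv=\lim\lfloor t/|h_i|\rfloor h_i\in H$. It follows that $S+V-\mathbb R_{\ge0}v$ is disjoint from every $O_j$, so it is free. $\blacksquare$

For $0\le r\le n$, consider the following assertion.

> $\mathrm P(r)$: for every $\theta\in(\|A\|,1)$ there is $C>0$ such that $w_k(X)\le C\theta^k$ for all $k\ge0$, all subspaces $V$ of dimension $r$ and all $V$-exposed sets $X\subset\overline B$.

**Lemma 6.** *Assume $\mathrm P(r)$ and let $\theta\in(\|A\|,1)$. There are integers $\ell,N\ge1$ with the following property. If $X$ is bounded, $k\ge0$, $\dim V=r$ and $A^{-k}X$ is $(V,N)$-exposed, then*
$$w_{k+\ell}(X)\le\tfrac12\theta^\ell\,w_k(X).$$

*Proof:* Applying $\mathrm P(r)$ with a smaller rate, choose $\ell$ such that $w_{\ell-1}(Y)\le2^{-n-1}\theta^\ell$ whenever $Y\subset\overline B$ is $V$-exposed and $\dim V=r$. We claim that for some $N$,
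$$w_\ell(Y)\le2^{-n-1}\theta^\ell\quad\text{whenever $Y\subset B$ is $(V,N)$-exposed and $\dim V=r$.} \tag{6}$$

Otherwise take counterexamples $(Y_N,V_N)$. Along a subsequence, $V_N\to V$ and the closures of the $Y_N$ converge in the Hausdorff metric to a set $Y\subset\overline B$. As $K$ is compact and $\operatorname{dep}$ is continuous, $Y$ is $V$-exposed. The closure of $A^\ell B$ lies in $A^{\ell-1}B$. Hence $Y_N+A^\ell B\subset Y+A^{\ell-1}B$ for large $N$ in the subsequence, a contradiction.

Now take a maximal subset $\{p_1,\dots,p_M\}$ of $A^{-k}X$ with mutual distances at least $1$. The balls $p_i+\frac12B$ are disjoint, so $M\le2^nw_0(A^{-k}X)$. The balls $p_i+B$ cover $A^{-k}X$. Applying (6) in each of them gives $w_\ell(A^{-k}X)\le\frac12\theta^\ell w_0(A^{-k}X)$. Multiplying by $|\det A|^k$ finishes the proof. $\blacksquare$

**Proposition 7.** *The assertion $\mathrm P(r)$ holds for $0\le r\le n$.*

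*Proof:* Since $\Omega\ne\emptyset$, only the empty set is $\mathbb R^n$-exposed, so $\mathrm P(n)$ holds. Assume $\mathrm P(r+1)$ and fix $\|A\|<\theta_1<\theta<1$. Let $\ell,N$ be given by Lemma 6 for $r+1$ and $\theta_1$. Since $\|A\|<\theta_1$, we can choose integers $\ell',J\ge1$ with
$$(J+1)N\le\|A\|^{-\ell'},\qquad \frac{(8N)^n}{J+1}\le\tfrac12\theta_1^{\ell+\ell'}. \tag{7}$$
Put $\eta=1/(2N)$ and $\varepsilon=\eta/((J+1)N)$. Let $X\subset\overline B$ be $V$-exposed with $\dim V=r$, and fix $L\ge0$. We estimate $w_L(X)$.

*Step 1: grouping the points by direction.* For $x\in X$ let $v(x)$ be given by Lemma 5 for $S=X-x$. Put $V_k=A^{-k}V$ and let $P_k$ be the orthogonal projection onto $V_k^\perp$. Let $v_k(x)$ be the unit vector in the direction of $P_kA^{-k}v(x)\neq0$. Then
$$A^{-k}(X-x)+V_k-\mathbb R_{\ge0}v_k(x)\quad\text{is free.} \tag{8}$$

For distinct unit vectors $v,v'$, the functional $\langle v-v',\cdot\rangle$ is positive at $v$ and negative at $v'$. By compactness there is a finite set $\mathcal F$ of linear functionals, depending only on $n$ and $\varepsilon$, such that unit vectors with the same signs under $\mathcal F$ are within $\varepsilon$ of each other.

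Partition $X$ according to the signs of $\phi(P_kA^{-k}v(x))$ for $\phi\in\mathcal F$ and $0\le k\le L$. Let $F(M,n)$ be the maximal number of sign patterns in $\{-,0,+\}^M$ taken by $M$ linear functionals on $\mathbb R^n$. A new nonzero functional can only split cells that meet its kernel, so $F(M,n)\le F(M-1,n)+2F(M-1,n-1)$. By induction $F(M,n)\le(2M+1)^n$. Hence there are at most $(2(L+1)|\mathcal F|+1)^n$ classes.

Fix a class $X'$ and an integer $k$ with $\ell'\le k\le L$. There is a unit vector $e\perp V_k$ with $|v_k(x)-e|\le\varepsilon$ for all $x\in X'$. Put $Y=A^{-k}X'$. Let $Y_1$ consist of those $y\in Y$ for which
$$|y-y'-iNe|<\eta\quad\text{for some }y'\in Y\text{ and }i\in\{1,\dots,J\}, \tag{9}$$
and let $Y_2=Y\setminus Y_1$.

*Step 2: the set $Y_1$ is $(V_k+\mathbb Re,N)$-exposed.* Take $y\in Y_1$, with $y'$ and $i$ as in (9), and put $v'=v_k(A^ky')$. Given $j\ge0$, by (8) there is $\kappa\in K$ such that $\kappa+A^j(Y-y'+V_k-\mathbb R_{\ge0}v')$ is disjoint from $\Omega$.

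Let $y''\in Y_1$ and let $v=v_0+se$ with $v_0\in V_k$ and $|v|\le N$. Then $0\le iN-s\le(J+1)N$. The vector $y''-y+v$ differs from
$$y''-y'+v_0-(iN-s)v'$$
by at most $\eta+(J+1)N\varepsilon=1/N$. Since $\|A^j\|\le1$, we get $\operatorname{dep}(\kappa+A^j(y''-y+v))\le1/N$, as required. Lemma 6 now gives
$$w_{k+\ell}(A^kY_1)\le\tfrac12\theta_1^\ell\,w_k(X'). \tag{10}$$

*Step 3: the set $Y_2$ is small.* The sets $Y_2+\frac\eta2B+iNe$, $0\le i\le J$, are pairwise disjoint, since an intersection would give (9) for a point of $Y_2$. By (7) they all lie in $Y+A^{-\ell'}B$.

Using a maximal $\eta$-separated subset of $Y_2$, we also have $\operatorname{vol}(Y_2+B)\le(4/\eta)^n\operatorname{vol}(Y_2+\frac\eta2B)$. Therefore
$$\operatorname{vol}(Y_2+B)\le\frac{(8N)^n}{J+1}\operatorname{vol}(Y+A^{-\ell'}B).$$
Multiplying by $|\det A|^k$ and using (7), we obtain
$$w_{k+\ell}(A^kY_2)\le w_k(A^kY_2)\le\tfrac12\theta_1^{\ell+\ell'}w_{k-\ell'}(X'). \tag{11}$$

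*Step 4: conclusion.* Put $c_k=\theta_1^{-k}w_k(X')$. By (10) and (11), $c_{k+\ell}\le\frac12(c_k+c_{k-\ell'})$ for $\ell'\le k\le L$. For $k<\ell+\ell'$ we have $c_k\le2^n\theta_1^{-\ell-\ell'}$. By induction the same bound holds for $c_L$. Summing over the classes gives
$$w_L(X)\le(2(L+1)|\mathcal F|+1)^n\,2^n\,\theta_1^{L-\ell-\ell'}\le C\theta^L,$$
with $C$ independent of $X$, $V$ and $L$. $\blacksquare$

We can now prove the spectral bound.

**Theorem 8.** *For every $n\ge1$, every invertible $A$ with $\rho_+<1$ and every smooth $g$, the system $\Sigma$ satisfies*
$$\overline{\dim}_B\,\partial K\le n-\alpha(A),\qquad \dim_H\partial E\le n+1-\alpha(A).$$

*Proof:* We first prove (3), using the reductions above. Given $x\in\partial K$ and $i\ge0$, write $x=\sum_{j<i}A^j\gamma_j+A^i\kappa$ with $\gamma_j\in\Gamma$ and $\kappa\in K$. If $\kappa+A^{-i}(x'-x)\in\Omega$, then $x'\in\Omega$ by (1). So $\kappa+A^{-i}(\partial K-x)$ is disjoint from $\Omega$.

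Consequently $A^{-k}\partial K$ is $(\{0\},N)$-exposed whenever $k\ge N$. By $\mathrm P(0)$ and Lemma 6, $w_{k+\ell}(\partial K)\le\theta^\ell w_k(\partial K)$ for all large $k$. This proves (3).

If $0<\rho<\rho_-$, then $A^kB\supset\rho^kB$ for large $k$. Hence $\operatorname{vol}(\partial K+\delta B)=O(\delta^{\log\theta/\log\rho})$. Letting $\theta\to\rho_+$ and $\rho\to\rho_-$ gives the first inequality. The second follows from (2). $\blacksquare$

## 5. Systems on $G_2$ with one input

In this section $n=2$ and $U$ is an interval. We write $z=(z_1,z_2)$ and $g=(g_1,g_2)$. For an integer $b\ge1$, let $U_b$ be the set of $u\in U$ at which at least one of $g_2',\dots,g_2^{(b)}$ is nonzero. Let $F_b$ be the set of points of $\partial K$ that can be written as $\sum_jA^jg(u_j)$ with at least one $u_i\in U_b$.

**Proposition 9.** *Let $A=\operatorname{diag}(\lambda,\mu)$ with $0<|\mu|<|\lambda|^b<1$, and suppose that $g_1$ is not constant. Then $\dim_HF_b\le2-1/b$.*

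*Proof:* Let $p=\sum_jA^jg(u_j)\in F_b$ with $u_i\in U_b$. On a one-sided neighborhood of $u_i$ in $U$, the function $g_2$ is strictly monotone and $|g_2(u)-g_2(u_i)|$ is at least a positive multiple of $|u-u_i|^b$.

Parametrize the arc $A^i(g(u)-g(u_i))$ by its second coordinate. We obtain an integer $M>i$, a sign, and a continuous function $\xi$ with $|\xi(t)|\le Mt^{1/b}$, such that
$$p+(\xi(t),\pm t)+A^j(\Gamma-g(u_j))\subset K\qquad(0\le t\le1/M,\ j\ge M). \tag{12}$$
By countable stability, it suffices to treat a nonempty set $X$ of points $p$ that share $M$ and the sign. By symmetry we take the sign $+$.

Let $2c>0$ be the length of $g_1(U)$ and $D$ the length of $g_2(U)$. Fix a large $j$ and put $r=|\lambda|^j$ and $s=|\mu|^{j/b}$. Then $s=r^\beta$, where $\beta>1$ does not depend on $j$.

The connected set $\Gamma_j=A^j(\Gamma-g(u_j))$ contains $0$ and lies in the strip $|z_2|\le Ds^b$. It contains a point with $z_1\ge cr$ or a point with $z_1\le-cr$. Write $X=X^+\cup X^-$ accordingly. Consider the open set
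$$\Delta=\Big\{z:\ Ds^b<z_2<\tfrac1{2M},\quad 2Mz_2^{1/b}<z_1<cr-2Mz_2^{1/b}\Big\}.$$

Let $p\in X^+$ and $z\in\Delta$. For $y\in\Gamma_j$ we have $0<z_2-y_2<2z_2$, so $|\xi(z_2-y_2)|\le2Mz_2^{1/b}$. The continuous function $y\mapsto y_1+\xi(z_2-y_2)$ on $\Gamma_j$ therefore takes values below and above $z_1$. By connectedness it takes the value $z_1$, and (12) gives $p+z\in K$. Hence $p+\Delta\subset\Omega$, and so
$$(X^+-X^+)\cap\Delta=\emptyset. \tag{13}$$

Put $Q(t)=(-t,t)\times(-t^b,t^b)$, $C=2M(D+4)+2$ and $v=(Cs,(D+2)s^b)$. Let $l$ be an integer with $1\le l\le cr/(2Cs)$, and let $z\in lv+2Q(s)$. Then
$$Ds^b<z_2<l(D+4)s^b,\qquad 2Mz_2^{1/b}<(lC-2)s<z_1<(lC+2)s.$$
It follows that $z_1+2Mz_2^{1/b}<2lCs\le cr$. Also $z_2=O(r)$, so $z\in\Delta$ when $j$ is large.

By (13), the sets $X^++Q(s)+lv$ with $0\le l\le cr/(2Cs)$ are pairwise disjoint. They lie in $X+Q(C'r)$, with $C'$ independent of $j$. The same argument applies to $X^-$ after reflecting the first coordinate. Thus $\omega(t)=\operatorname{vol}(X+Q(t))/t$ satisfies
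$$\omega(r^\beta)\le(4C/c)\,\omega(C'r)\qquad\text{for }r=|\lambda|^j,\ j\text{ large}.$$

The number $\tau=\limsup_{t\to0}\log\omega(t)/\log(1/t)$ is finite. Since $t\omega(t)$ is monotone, $\tau$ can be computed along the geometric sequence $t=|\lambda|^{\beta j}$. The last inequality then gives $\tau\le\tau/\beta$, so $\tau\le0$.

For $t\le1$, the rectangle $Q(t)$ contains the square $(-t^b,t^b)^2$. Hence $\operatorname{vol}(X+\delta B)=O(\delta^{1/b-\varepsilon})$ for every $\varepsilon>0$, and $\dim_HX\le2-1/b$. $\blacksquare$

**Proposition 10.** *If $n=2$, $U$ is an interval and $g$ is a polynomial of degree at most $q$, where $q\ge1$, then $\dim_H\partial K\le2-1/\lceil q/2\rceil$.*

*Proof:* Put $b=\lceil q/2\rceil$. If $\alpha(A)\ge1/b$, apply Theorem 8. Otherwise the eigenvalues have distinct moduli and are therefore real. After a linear change of coordinates, $A=\operatorname{diag}(\lambda,\mu)$ with $|\mu|<|\lambda|^b$.

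If $g_1$ or $g_2$ is constant, then $K$ lies in a line and the bound holds. If not, $g_2'$ is a nonzero polynomial of degree at most $2b-1$. It has at most one zero of multiplicity at least $b$. So $U\setminus U_b$ has at most one point, and the same is true of $\partial K\setminus F_b$. Proposition 9 completes the proof. $\blacksquare$

## 6. Sharpness of the bounds

We construct examples with $n=2$, $U=[-1,1]$ and $A=\operatorname{diag}(\lambda,\mu)$, where $0<\mu<\lambda<1$. Thus $\lambda=\mu^\alpha$ with $\alpha=\alpha(A)$.

A finite set $Z\subset U$ generates a self-affine set $K_Z=\sum_jA^jg(Z)\subset K$. The next lemma gives a condition under which the remaining control values leave part of $K_Z$ on the boundary.

**Lemma 11.** *Let $\Phi:\mathbb R\to\mathbb R$ satisfy $|\Phi(t)-\Phi(t')|\le H|t-t'|^\alpha$, and suppose $K_Z\subset\{z_1\le\Phi(z_2)\}$. Suppose also that for every $u\in U$ there is $u'\in Z$ with*
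$$g_1(u')-g_1(u)\ge H\,|g_2(u')-g_2(u)|^\alpha. \tag{14}$$
*Then every $z\in K_Z$ with $z_1=\Phi(z_2)$ belongs to $\partial K$.*

*Proof:* The closed cusp $T=\{z_1\le-H|z_2|^\alpha\}$ satisfies $T+T\subset T$ and $AT=T$. By (14), $\Gamma\subset g(Z)+T$, so $K\subset K_Z+T$. The Hölder condition shows that the set $\{z_1\le\Phi(z_2)\}$ is stable under adding $T$. Hence it contains $K$, and no point of the graph is interior to $K$. $\blacksquare$

The first family gives equality in Theorem 8. It uses self-affine functions of the type of the coordinates of Peano's curve. The dimension of their graphs is classical (see Kôno [9] and McMullen [11]), and we recall the short argument that we need.

**Proposition 12.** *Let $p\ge2$ be an integer, $c\ge3$ an odd integer, $N=pc$ and $A=\operatorname{diag}(1/p,1/N)$, so that $\alpha=\log p/\log N$. There is a polynomial $g:[-1,1]\to\mathbb R^2$ with $g(0)=0$ and $\dim_H\partial K=2-\alpha$.*

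*Proof:* For $0\le i<N$, put $\sigma_i=1$ if the remainder of $i$ modulo $c$ is even, and $\sigma_i=-1$ otherwise. By the contraction principle there is a unique continuous $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$, $\psi(1)=1$ and
$$\psi\Big(\frac{i+t}N\Big)=\frac{\sigma_0+\dots+\sigma_{i-1}+\sigma_i\psi(t)}p\qquad(0\le i<N,\ 0\le t\le1). \tag{15}$$

By induction, $\psi$ maps each $N$-adic interval of length $N^{-k}$ onto a $p$-adic interval of length $p^{-k}$, and each of the latter arises $c^k$ times. Hence $\psi$ is $\alpha$-Hölder, and for every interval $I$ the measure of $\psi^{-1}(I)$ is at most the length of $I$.

Lift Lebesgue measure to the graph of $\psi$. By (15), a square of side $N^{-k}$ has mass $O(N^{-k}\cdot p^kN^{-k})=O(N^{-k(2-\alpha)})$. So the graph has Hausdorff dimension at least $2-\alpha$.

Define $\Phi(t)=\psi(t+1)-1$ on $[-1,0]$, $\Phi(t)=-\psi(t)$ on $[0,1]$, and $\Phi=-1$ elsewhere. Then $-1\le\Phi\le0$, $\Phi(0)=0$, and $\Phi$ is $\alpha$-Hölder with some constant $H$. Let $Z=\{i/N:|i|<N\}$. For $u'\in Z$ and $|t|\le1$, equation (15) gives
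$$\Phi(u'+t/N)=\Phi(u')\pm\Phi(t)/p\ \ge\ \Phi(u')+\Phi(t)/p, \tag{16}$$
where the sign depends only on $u'$ and on the sign of $t$.

Consider an interval $[i/N,(i+1)/N]\subset[-1,1]$. The values of $\Phi$ at its ends differ by $1/p$. The end $u'$ with the larger value belongs to $Z$, because $\Phi(\pm1)=-1$. For this $u'$, equality holds in (16) whenever $u'+t/N$ lies in the interval.

Suppose that $g(u')=(\Phi(u'),u')$ for all $u'\in Z$, and let $\mathcal G=\{(\Phi(t),t):|t|\le1\}$. The equality case gives $\mathcal G\subset g(Z)+A\mathcal G$, and iteration gives $\mathcal G\subset K_Z$. By (16), the closed set $\{z_1\le\Phi(z_2),\ |z_2|\le1\}$ is invariant under the maps $z\mapsto g(u')+Az$. It contains $0$, so it contains $K_Z$.

It remains to choose such a $g$ satisfying (14). Take an integer $b\ge1/\alpha$. By Hermite interpolation there are polynomials $R,P$ such that, at every $u'\in Z$,
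$$R(u')=\Phi(u'),\quad R'(u')=0,\quad P(u')=u',\quad P'(u')=\dots=P^{(2b-1)}(u')=0.$$
Put
$$g(u)=\Big(R(u)-M\prod_{u''\in Z}(u-u'')^2,\ P(u)\Big).$$

Let $u\in[-1,1]$ and let $u'$ be a nearest point of $Z$. Both $|R(u)-R(u')|$ and $|P(u)-P(u')|^\alpha$ are at most a constant times $|u-u'|^2$. The product is at least a positive constant times $|u-u'|^2$. So (14) holds for large $M$.

Lemma 11 gives $\mathcal G\subset\partial K$, hence $\dim_H\partial K\ge2-\alpha$. Theorem 8 gives the reverse inequality. $\blacksquare$

The second family has small degree. Let $\Lambda$ be the set of $\lambda\in(1/2,1)$ for which $\sum_j\varepsilon_j\lambda^j$, with independent fair signs $\varepsilon_j$, has a density in $L^2(\mathbb R)$. Solomyak [13] proved that $\Lambda$ contains Lebesgue almost every point of $(1/2,1)$. The set $K_Z$ below, and the link between its dimension and this random series, come from Przytycki; Urbański [12].

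**Proposition 13.** *Let $b\ge2$ be an integer, $\lambda\in\Lambda$ and $\lambda^b\le\mu<1/2$. Put*
$$\delta_0=\frac{2(1-2\mu)}{1-\mu},\qquad H=\frac{2}{(1-\lambda)\delta_0^{\alpha}},\qquad P(u)=\frac{\int_0^u(1-t^2)^{b-1}dt}{\int_0^1(1-t^2)^{b-1}dt}.$$
*If $M\ge1+2^{(b-1)\alpha}H$, then the polynomial $g(u)=(u+Mu^2,P(u))$, of degree $2b-1$, gives*
$$\dim_H\partial K=s:=1+\frac{\log2\lambda}{\log(1/\mu)}.$$

*Proof:* Take $Z=\{-1,1\}$. Then $K_Z$ is a translate of the set of points $(\sum_j\varepsilon_j\lambda^j,\sum_j\varepsilon_j\mu^j)$ with $\varepsilon_j=\pm1$. If the sign sequences of $z,z'\in K_Z$ first differ at index $k$, then
$$|z_1-z_1'|\le\frac{2\lambda^k}{1-\lambda},\qquad |z_2-z_2'|\ge\delta_0\mu^k. \tag{17}$$
Thus $|z_1-z_1'|\le H|z_2-z_2'|^\alpha$. So $K_Z$ lies on the graph of $\Phi(t)=\min_{z\in K_Z}(z_1+H|t-z_2|^\alpha)$, which is $\alpha$-Hölder with constant $H$.

For $u\in[-1,1]$, let $u'$ be a nearest point of $Z$ and put $t=1-|u|$. Then $g_1(u')-g_1(u)\ge(M-1)t$. From $1-\tau\le1-\tau^2\le2(1-\tau)$ on $[0,1]$ we get $|P(u')-P(u)|\le2^{b-1}t^b$. Since $b\alpha\ge1$, condition (14) holds. Hence $K_Z\subset\partial K$ by Lemma 11.

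On the other hand, $P'\ne0$ on $(-1,1)$, so $\partial K\setminus K_Z\subset F_1$. By Proposition 9 this set has dimension at most $1<s$. It remains to show that $\dim_HK_Z=s$.

The set $K_Z$ is covered by $O(2^k(\lambda/\mu)^k)=O(\mu^{-ks})$ squares of side $\mu^k$. So its dimension is at most $s$.

For the lower bound, choose $z,z'\in K_Z$ independently, using fair signs. By (17), $|z_2-z_2'|<\delta_0\mu^k$ requires the first $k$ signs to agree, which has probability $2^{-k}$. Given this agreement, $\lambda^{-k}(z_1-z_1')$ has a bounded density, namely the convolution of two fixed $L^2$ densities. So both coordinates of $z-z'$ are smaller than $\delta_0\mu^k$ in modulus with probability $O(2^{-k}(\mu/\lambda)^k)=O(\mu^{ks})$. The law of $z$ therefore has finite $t$-energy for every $t<s$. $\blacksquare$

**Remark 14.** For $\lambda=2^{-1/2}$, the even and odd terms of the random series sum to two independent uniform variables, so $\lambda\in\Lambda$. Taking $b=3$, $\mu=2^{-3/2}$ and $M=13$ gives the explicit system
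$$A=\operatorname{diag}(2^{-1/2},2^{-3/2}),\qquad g(u)=\Big(u+13u^2,\ \frac{15u-10u^3+3u^5}{8}\Big),\qquad |u|\le1.$$
Its chain control set in $G_2$ has a boundary of Hausdorff dimension $7/3$.

We can now state the two sharpness results.

**Theorem 15.** *Let $n\ge2$ and $0<\alpha\le1$. Over the systems $\Sigma$ on $G_n$ with $\rho_+<1$ and $\alpha(A)=\alpha$,*
$$\sup\dim_H\partial E=n+1-\alpha.$$
*The supremum is the same over polynomial maps $g$ with $n-1$ inputs. It is attained by such a map when $\alpha=1$, and when $\alpha=\log p/\log(pc)$ for integers $p\ge2$ and $c\ge3$ with $c$ odd. These values are dense in $(0,1]$.*

*Proof:* The upper bound is Theorem 8. By (2), it suffices to bound $\dim_H\partial K$ from below. Let first $n=2$.

For $\alpha=1$ take $A=\frac12I$ and $g(u)=(u,u^2)$. Then $\partial K$ projects onto a nondegenerate interval, so $\dim_H\partial K\ge1$.

For $\alpha<1$ fix an integer $b\ge1/\alpha$. Let $\lambda\in\Lambda$ increase to $2^{-\alpha}$ and put $\mu=\lambda^{1/\alpha}$, so that $\mu$ increases to $1/2$. Proposition 13 gives
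$$\dim_H\partial K=1-\alpha+\frac{\log2}{\log(1/\mu)}\longrightarrow2-\alpha.$$
Equality for $\alpha=\log p/\log(pc)$ is Proposition 12. The choices $p=2^i$ and $c=3^j$ already give a dense set of values.

For $n>2$, take any of these examples, with $A=\operatorname{diag}(\lambda,\mu)$. Replace $A$ by $\operatorname{diag}(\lambda,\mu,\dots,\mu)$ and $g$ by $(u,u_3,\dots,u_n)\mapsto(g(u),u_3,\dots,u_n)$ on $[-1,1]^{n-1}$. This preserves $\alpha$ and replaces $K$ by its product with an $(n-2)$-dimensional cube. The dimension of the boundary increases by at least $n-2$. $\blacksquare$

**Theorem 16.** *Let $q\ge1$. Over the systems $\Sigma$ on $G_2$ with $\rho_+<1$, one input and $g$ polynomial of degree at most $q$,*
$$\sup\dim_H\partial E=3-\frac1{\lceil q/2\rceil}.$$
*The value $2$ occurs, and so does every number strictly between $2$ and the supremum.*

*Proof:* The upper bound follows from Proposition 10 and (2). For $A=\operatorname{diag}(1/2,1/4)$ and $g(u)=(u,u)$, the set $K$ is convex with nonempty interior, so $\dim_H\partial E=2$. This settles $q\le2$.

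Let $b=\lceil q/2\rceil\ge2$ and $1<s<2-1/b$. Put $\mu(\lambda)=(2\lambda)^{-1/(s-1)}$, a decreasing function of $\lambda$. At $\lambda_0=2^{s-2}\in(1/2,1)$ we have $\lambda_0^b<1/2=\mu(\lambda_0)$. Hence $\lambda^b<\mu(\lambda)<1/2$ for all $\lambda$ slightly larger than $\lambda_0$.

Choose such a $\lambda$ in $\Lambda$. Proposition 13 gives a polynomial of degree $2b-1\le q$ with $\dim_H\partial K=s$, that is, $\dim_H\partial E=1+s$. $\blacksquare$

**Remark 17.** The proof of Proposition 3 also shows that $K$ is the unique control set and the unique chain control set of $y_{k+1}=Ay_k+g(u_k)$ on $\mathbb R^n$, when $\rho_+<1$. So the bounds and examples apply to these systems, with all dimensions lowered by one.

Two questions remain open here. Theorem 15 allows $A$ to vary with $\alpha(A)$ fixed, and we do not determine the supremum for every individual matrix. We also do not decide whether the supremum in Theorem 16 is attained when $q\ge3$.
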